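# The price of privacy in multi-agent multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ players who share a Bernoulli bandit, lose reward when they collide, cannot communicate, and must act in a differentially private way. We determine the exact coefficient of $\ln T$ in the optimal regret, for every instance and privacy level, when the players share a secret key. The non-private problem is a special case and needs no key. We then show that the key is essential. If each player draws its own noise and there are enough arms, the best achievable worst-case ratio to this coefficient is exactly $M$. The lower bound holds for every $\epsilon<\infty$ and $\delta<1$, on instances where privacy with a key costs nothing. With public randomness the ratio is still $\Omega(\ln M/\ln\ln M)$, already for $2M$ arms.

## 1. Introduction

In the stochastic bandit problem (Lai and Robbins, 1985), a learner repeatedly pulls one of $N$ arms with unknown means $\mu_1,\dots,\mu_N$. In the distributed version of Liu and Zhao (2010), $M<N$ players pull arms simultaneously. At time $t$, arm $k$ has a local reward $x_{t,k}\sim\mathrm{Bernoulli}(\mu_k)$, which is seen by every player who pulls it. If several players pull the same arm, then either one of them collects the reward or none does. Our results hold under both collision models. Writing $S$ for the set of the $M$ best arms and $r_{t,p}$ for the reward collected by player $p$, the regret is

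$$R_T(\mu)=T\sum_{k\in S}\mu_k-\mathbb E_\mu\sum_{t=1}^T\sum_{p=1}^M r_{t,p}.\tag{1}$$

Tossou and Dimitrakakis (2015) asked what it costs to make such players differentially private. Their players agree on offsets beforehand, exchange no information, and add their own noise. The resulting regret is poly-logarithmic in $T$ and polynomial in $M$. They left open whether the non-private regret can be matched, and what a private common signal would bring.

For one player, privacy is now known to be asymptotically free when $\epsilon$ is large compared with the gaps (Azize et al., 2025). We show that several players pay a second cost, which does not vanish for large $\epsilon$. Non-private players can co-ordinate on rewards that they have all seen. Players who add independent noise cannot.

We give an explicit optimal coefficient $C_\epsilon(\mu)$ in (3), and prove the following.

| Shared randomness | Best worst-case ratio of regret to $C_\epsilon(\mu)\ln T$ |
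|---|---|
| Secret key | exactly $1$ |
| Public coins | $\Omega(\ln M/\ln\ln M)$, for $N\ge 2M$ |
| None | exactly $M$, for $N$ large enough |

Section 2 reviews earlier work. Section 3 gives the model, the optimal constant, two algorithms, and the lower bound for players without a key. Section 4 evaluates the constant on two examples, and Section 5 concludes. Proofs that are only sketched in the text are given in full in the appendix.

## 2. Related work

Anantharam et al. (1987) found the optimal constant for a central learner who pulls $M$ arms per round. Liu and Zhao (2010) and Besson and Kaufmann (2018) gave larger lower bounds for distributed players, up to $M$ times the central constant. Both assume that each player receives a fixed share of each good arm. Boursier and Perchet (2020) attain $M$ times the central constant. Players who signal through deliberate collisions can avoid this factor (Boursier and Perchet, 2019; Wang et al., 2020), and it is usually regarded as the price of not using collisions (Boursier and Perchet, 2024). Without fixed shares, our results replace it by the harmonic number $H_M$.

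Bubeck et al. (2021) and Liu and Sellke (2022) also forbid all communication. They study finite-time rates up to polynomial factors in $N$, with independent observations and no privacy.

**Definition 1 (Differential privacy; see Dwork and Roth, 2014)** *A randomised map $f$ is $(\epsilon,\delta)$-DP if $\mathbb P(f(x)\in A)\le e^\epsilon\,\mathbb P(f(x')\in A)+\delta$ for all neighbouring inputs $x,x'$ and all events $A$. We omit $\delta$ when it is zero.*

For one private player, Azize et al. (2025) showed that the Bernoulli divergence $\mathrm{kl}$ in the Lai–Robbins bound is replaced by

$$d_\epsilon(u,v)=\min_{z\in[u,v]}\{\epsilon(z-u)+\mathrm{kl}(z,v)\},\qquad 0<u\le v<1.\tag{2}$$

We set $d_\infty=\mathrm{kl}$. Convexity and Pinsker's inequality give the following.

**Fact 1** *The function $d_\epsilon$ is continuous, non-decreasing in $v$, and at least $\frac12\min\{\epsilon(v-u),(v-u)^2\}$. It equals $\mathrm{kl}(u,v)$ when $\ln\frac{v(1-u)}{u(1-v)}\le\epsilon$.*

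We borrow several ideas.

- The double change of measure in Theorem 3 and the tail bound in Lemma 5 are variants of those of Azize et al. (2025).
- Our algorithms estimate, verify and then fall back, as in Lattimore and Szepesvári (2017). Chang et al. (2021) use common rewards to synchronise players.
- Lemma 9 uses an isoperimetric inequality of the type of Margulis (1974) and Talagrand (1993).
- The chain of neighbouring inputs in Lemma 10 is familiar from impossibility proofs for consensus (Fischer et al., 1985).
- Theorem 12 reduces the bandit problem to memoryless worker-task assignment. For that problem, the Ramsey argument is due to Berger et al. (2022), and a nearly logarithmic lower bound is due to Kuszmaul (2023). We prove the versions that we need.

## 3. Private distributed bandits without communication

The local rewards form a table $x\in\{0,1\}^{T\times N}$ with independent entries. Two tables are neighbours if they differ in at most one row. The instance lies in the set $\Theta$ of all $\mu\in(0,1)^N$ whose $M+1$ largest coordinates are distinct.

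Players know $M$, $N$, $T$ and their own index. Player $p$ chooses $a_{t,p}$ using its past observations $x_{s,a_{s,p}}$, its own independent coins, and possibly a common random variable $\xi$ drawn before play. As in the algorithms of Tossou and Dimitrakakis (2015), collisions are not an input to this choice.

**Definition 2 (Private policy)** *A policy is $(\epsilon,\delta)$-private if the action sequence of each player is an $(\epsilon,\delta)$-DP function of $x$. With a* secret key, *the probabilities are averaged over $\xi$. With* public coins, *the condition must hold for each value of $\xi$. With* independent coins, *there is no $\xi$. The case $\epsilon=\infty$ imposes no condition.*

A policy is *consistent* if $R_T(\mu)=o(T^\alpha)$ for all $\alpha>0$ and $\mu\in\Theta$. It is *logarithmic* if $R_T(\mu)=O(\ln T)$ for each $\mu\in\Theta$.

Let $\ell=\ln T$, and let $\theta_1<\dots<\theta_M$ be the means of the arms in $S$. For $k\notin S$ put $\Delta_k=\theta_1-\mu_k$. Let $T_{p,k}$ be the number of pulls of arm $k$ by player $p$.

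A joint action is *optimal* if it is a bijection from the players onto $S$. Any other joint action has an expected loss of at least a positive constant depending on $\mu$. If $j$ players are outside $S$, then at least $j$ arms of $S$ are unused. Hence $R_T\ge\sum_p\sum_{k\notin S}\Delta_k\,\mathbb E T_{p,k}$.

### 3.1 The optimal constant

The arm with mean $\theta_h$ remains among the best $M$ unless $h$ outside arms overtake it. The player on that arm therefore only needs evidence against *sets* of $h$ outside arms. It may ignore a set $E$ of fewer than $h$ arms, and collect a fraction $1/(h-|E|)$ of the usual evidence on each of the others. This leads to

$$c_h(\mu)=\min_{\substack{E\subseteq[N]\setminus S\\|E|<h}}\ \frac1{h-|E|}\sum_{k\notin S\cup E}\frac{\Delta_k}{d_\epsilon(\mu_k,\theta_h)},\qquad C_\epsilon(\mu)=\sum_{h=1}^Mc_h(\mu).\tag{3}$$

The term $c_1$ is the central constant of Anantharam et al. (1987) when $\epsilon=\infty$, and the constant of Azize et al. (2025) when $M=1$. Taking $E=\emptyset$ shows that $c_1\le C_\epsilon\le H_Mc_1$.

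**Theorem 3** *Let $\epsilon\in(0,\infty]$. Every consistent $\epsilon$-private policy, even with a secret key, satisfies $\liminf_T R_T(\mu)/\ln T\ge C_\epsilon(\mu)$ for all $\mu\in\Theta$.*

**Proof** [Sketch] Distinct players spend linear time on the $M$ best arms. A change of measure gives each of them one constraint for every set of $h$ outside arms. Meeting these constraints costs at least $c_h\ln T$. ■

### 3.2 Private algorithm with a shared key (`Audit-Key`)

To attain (3), a player whose arm is good must be able to keep it, whatever the others discover. We arrange this through a *reference* assignment. The reference may be wrong, but it is identical for all players. Each player audits its own place in it, and displaced players move only to arms outside it.

The *noisy mean* of $n$ observations is their sum plus a $\mathrm{Laplace}(1/\epsilon)$ variable, divided by $n$. There is no noise if $\epsilon=\infty$. Put $\eta=\ell^{-1/8}$, $n_0=\lceil\sqrt\ell\rceil$ and $B=\lceil\ell^2\rceil$. A vector is *regular* if it lies in $[3\eta,1-3\eta]^N$ and its $M+1$ largest coordinates are at least $5\eta$ apart. Ties are broken by label.

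**Algorithm 1** (`Audit-Key`)

1. **Reference.** All players pull each arm together $n_0$ times. Using the same noise, taken from the key, they compute the same vector $m$ of noisy means. Let $Q=\{q_1,\dots,q_M\}$ be its best $M$ arms, in increasing order of $m$.

   If $m$ is not regular, set every $n_{h,k}=0$. Otherwise let $E_h$ attain the minimum in $c_h(m)$. Set $n_{h,k}=B$ for $k\in Q$, set $n_{h,k}=0$ for $k\in E_h$, and for the other arms set
   $$n_{h,k}=\left\lceil\frac{\ell}{(h-|E_h|)\,d_\epsilon(m_k+\eta,\ m_{q_h}-2\eta)}\right\rceil.$$

2. **Audit.** Each pair $(h,k)$ has a block of $B$ rounds. Player $h$ pulls $k$ in the first $n_{h,k}$ of them and $q_1$ in the rest. If $n_{h,k}>0$, it computes a noisy mean of $k$ with its own noise. The other players occupy, in order, $Q\setminus\{k\}$ if $k\in Q$ and $Q\setminus\{q_1\}$ otherwise. Player $h$ *accepts* if $m$ is regular and each of its noisy means is within $\eta$ of the corresponding $m_k$.

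3. **Fallback.** Each pair $(h,k)$ has another block of $B$ rounds. If player $h$ has not accepted, it pulls $k$ throughout the block and computes a noisy mean. Its best $M$ arms according to these means form $\hat S_h$. In all other rounds of this step, player $h$ pulls $q_h$.

4. **Commit.** Player $h$ plays $q_h$ until the end if it accepted or if $q_h\in\hat S_h$. Otherwise $q_h$ is the $i$-th smallest label in $Q\setminus\hat S_h$ for some $i$, and it plays the $i$-th smallest label in $\hat S_h\setminus Q$.

By Fact 1, $n_{h,k}\le B$ and the schedule fits into $T$ rounds once $T$ exceeds a threshold depending only on $N$ and $\epsilon$. For smaller $T$, player $h$ always pulls arm $h$. When $\epsilon=\infty$ the algorithm is deterministic.

**Theorem 4** *The joint action sequence of all players in Algorithm 1 is $\epsilon$-DP.*

**Proof** The actions are functions of the noisy sums. Each row of $x$ contributes at most one entry to at most one sum, and the entries used are determined by earlier noisy sums. The joint density of the sums is therefore a product of Laplace densities. Changing one row changes at most one of them, by a factor of at most $e^\epsilon$. ■

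The same argument protects every row after step 1 from an observer who knows the key, such as another player. The entries used in step 1 have been seen by all players anyway.

**Lemma 5** *Let $\tilde\mu$ be the noisy mean of $n$ observations of arm $k$. If $0<u\le v\le\mu_k$, then $\mathbb P(\tilde\mu\le u)\le e^{-nd_\epsilon(u,v)}$.*

**Theorem 6** *For all $\epsilon\in(0,\infty]$ and $\mu\in\Theta$, Algorithm 1 has $R_T(\mu)=(C_\epsilon(\mu)+o(1))\ln T$.*

**Proof** [Sketch] With high probability the reference is correct, and only the audits of outside arms matter. Whatever the reference is, Lemma 5 shows that a player accepts a bad arm with probability $O(1/T)$. ■

### 3.3 Private algorithm with no key (`Audit`)

Without a common reference, each player can verify the whole set $S$.

**Algorithm 2** (`Audit`) Run Algorithm 1 with three changes.

1. Each player forms its own $m$ and $Q$, using its own noise and its own $Nn_0$ rounds. Waiting players pull arm 1.
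2. Every player uses the sample sizes $n_{1,k}$, computed from its own $m$.
3. In step 4, player $p$ takes the set $Q$ if it accepted, and $\hat S_p$ otherwise. At time $t$ it plays the arm in position $((t+p)\bmod M)+1$ of that set, ordered by label.

The proof of Theorem 4 applies unchanged.

**Theorem 7** *Algorithm 2 uses independent coins and satisfies $\limsup_T R_T(\mu)/\ln T\le Mc_1(\mu)\le MC_\epsilon(\mu)$ for all $\mu\in\Theta$.*

### 3.4 Lower bound with no key

Fix $\epsilon<\infty$, $\delta<1$, and a logarithmic $(\epsilon,\delta)$-private policy with public or independent coins. Let $\tau$ be an independent uniform time in $[T]$. Write $\zeta=(\tau,\xi)$, and let $a$ be the joint action at time $\tau$. Put $\gamma=(1-\delta)/(1+e^\epsilon)\le1/2$, and define

$$F_\zeta(x)=\begin{cases}b&\text{if }\mathbb P(a=b\mid x,\zeta)>1-\gamma,\\ \bot&\text{if there is no such joint action }b.\end{cases}$$

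Co-ordination forces the joint action to be almost a function of the table. Privacy prevents that function from jumping between neighbours.

**Lemma 8** *(i) If $x,x'$ are neighbours and neither $F_\zeta(x)$ nor $F_\zeta(x')$ is $\bot$, then they are equal. (ii) For each $\mu\in\Theta$, $\mathbb P_\mu(a\ne F_\zeta(x))=O(\ell/T)$.*

**Proof** (i) Suppose that the two values $b,b'$ differ for player $p$. The event $a_p=b_p$ has probability above $1-\gamma$ on $x$ and below $\gamma$ on $x'$. Privacy gives $1-\gamma<e^\epsilon\gamma+\delta$, which contradicts the choice of $\gamma$.

(ii) Condition on $(x,\zeta)$, so that the players act independently. Let $f$ be the conditional probability that $a$ is not optimal, and let $a'$ be an independent copy of $a$. Replacing $a_p$ by $a'_p$ preserves the law of $a$. Two optimal joint actions cannot differ for exactly one player, so $\mathbb P(a_p\neq a'_p)\le2f$. Hence
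$$\max_b\mathbb P(a=b)\ge\mathbb P(a=a')\ge1-2Mf.$$
If $F_\zeta(x)\ne\bot$, then $\mathbb P(a\ne F_\zeta(x))\le2Mf$. Otherwise $2Mf\ge\gamma$. In both cases the conditional probability is at most $2Mf/\gamma$. Finally, $\mathbb E_\mu f=O(R_T/T)$. ■

Next, the players cannot use the rewards as a source of common randomness.

**Lemma 9** *For each $\mu\in\Theta$ there is a joint action $\phi_\zeta(\mu)$, depending only on $T$, $\zeta$ and $\mu$, such that $\mathbb P_\mu(a\ne\phi_\zeta(\mu))\to0$.*

**Proof** [Sketch] The set $\{F_\zeta=\bot\}$ separates the other level sets and has average measure $O(\ell/T)$. Separating two large subsets of a cube of dimension $NT$ requires measure $\Omega(T^{-1/2})$. ■

A player must explore any arm that could change its own assignment, even if its present arm would remain good.

**Lemma 10** *Let $\mu,\mu'\in\Theta$ differ exactly in arm $k$, and let $0<\beta<1$. For every player $p$,*
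$$\mathbb P_\mu\left(T_{p,k}\le\frac{\beta\ell}{\mathrm{kl}(\mu_k,\mu_k')}\ \text{ and }\ \phi_\zeta(\mu)_p\ne\phi_\zeta(\mu')_p\right)\to0.$$

**Proof** [Sketch] Start with a table drawn from $\mu'$, and redraw from $\mu$ the player's observations of $k$, one at a time. With high probability no intermediate table has value $\bot$, so $F_\zeta$ never changes. ■

Consequently, the assignment cannot depend on the outside arms.

**Lemma 11** *If $\mu,\mu'\in\Theta$ have the same best set $S$ and agree on $S$, then $\mathbb P(\phi_\zeta(\mu)\ne\phi_\zeta(\mu'))\to0$.*

Let $N_0(M)$ be the least $N$ such that every colouring of the $M$-subsets of $[N]$ with $M!$ colours has a monochromatic $(M+1)$-set. It is finite by Ramsey's theorem, and is bounded by a tower of height $O(M)$.

**Theorem 12** *Let $\epsilon<\infty$ and $\delta<1$. For a logarithmic $(\epsilon,\delta)$-private policy, put*
$$\rho=\sup_{\mu\in\Theta:\ C_\epsilon(\mu)=C_\infty(\mu)}\ \limsup_{T\to\infty}\frac{R_T(\mu)}{C_\infty(\mu)\ln T}.$$

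*(a) With independent coins and $N\ge N_0(M)$, we have $\rho\ge M$.*

*(b) With public coins, $M\ge3$ and $N\ge2M$, we have $\rho\ge c\ln M/\ln\ln M$ for a universal $c>0$.*

**Proof** [Sketch] By Lemmas 9 and 11, the policy defines a rule that assigns the players to each possible best set. Any such rule moves many players when some single arm is promoted. By Lemma 10, all these players must explore that arm. We choose the instance so that this arm accounts for almost all of $C_\infty$. ■

A policy that is not logarithmic has an infinite ratio on some instance. Theorems 7 and 12 therefore give the exact price.

**Corollary 13** *For $0<\epsilon<\infty$ and $N\ge N_0(M)$, the minimum over all $\epsilon$-private policies with independent coins of*
$$\sup_{\mu\in\Theta}\ \limsup_{T\to\infty}\frac{R_T(\mu)}{C_\epsilon(\mu)\ln T}$$
*is exactly $M$. With a secret key it is exactly $1$.*

## 4. Examples

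Since the results are asymptotic, we evaluate the constants on two families in place of simulations.

**Many equal rivals.** Let $N\ge2M$, let the outside means be equal, and let the best means approach a common larger value. In the limit $E=\emptyset$ is optimal in (3), because $(N-M-i)/(h-i)\ge(N-M)/h$ for $0\le i<h$. Thus $C_\epsilon/c_1\to H_M$. In particular, the worst-case price of not communicating, without privacy, is exactly $H_M$.

**One close rival.** For small $g>0$ put $v_j=\frac12+g+jg^2$. Given an $M$-set $S$ and an arm $k\notin S$, let $\mu^{S,k}$ have mean $v_j$ on each $j\in S$, mean $\frac12$ on $k$, and mean $\frac12-\sqrt g$ elsewhere.

For small $g$, Fact 1 gives $C_\epsilon=C_\infty$ on these instances. Outside arms other than $k$ contribute $O(g^{-1/2})$ to each $c_h$, and for $h\ge2$ we may take $E=\{k\}$. Hence, as $g\to0$,

$$C_\infty(\mu^{S,k})\sim c_1(\mu^{S,k})\sim\frac{\Delta_k}{\mathrm{kl}(\frac12,v_k)}\sim\frac1{2g}.\tag{4}$$

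Here private players with a key do essentially as well as a central non-private learner. These are also the instances on which Theorem 12 is proved.

## 5. Conclusion and future work

We have found the optimal logarithmic regret of private players who do not communicate. It is attained with a key of $N$ noise variables. Without shared randomness, even very weak privacy can multiply the regret by the number of players.

The lower bounds do not cover policies that signal through collisions. Our algorithms use the horizon, and their lower-order terms are large. The exact ratio with public coins remains open, as does the ratio with independent coins for moderate $N$.

## Appendix A. Collected proofs

Except in Lemma 15, implicit constants may depend on everything but $T$. "With high probability" means with probability tending to one as $T\to\infty$.

### A.1 Proof of Theorem 3

Let $s_h$ be the arm with mean $\theta_h$. Fix a player $p$, a set $A$ of $h$ outside arms, and numbers $y_k\ge0$ with $\sum_{k\in A}y_kd_\epsilon(\mu_k,\theta_h)<1$. We first show that

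$$\mathbb P_\mu(\mathcal E)\to0,\qquad\mathcal E=\Big\{T_{p,s_h}\ge\tfrac{T}{2\,M!},\ \ T_{p,k}\le y_k\ell\ \text{ for all }k\in A\Big\}.\tag{5}$$

Let $z_k$ attain the minimum in $d_\epsilon(\mu_k,\theta_h)$. If $\epsilon=\infty$, take $z_k=\mu_k$ and read all terms containing $\epsilon$ below as zero. Form $\mu'\in\Theta$ by raising the arms of $A$ to distinct values so slightly above $\theta_h$ that
$$w:=\sum_{k\in A}y_k\big[\epsilon(z_k-\mu_k)+\mathrm{kl}(z_k,\mu'_k)\big]<1.$$
Under $\mu'$ the arm $s_h$ is not among the best $M$. Consistency gives $\mathbb P_{\mu'}(\mathcal E)\le T^{-1+o(1)}$.

Put $z_k=\mu_k$ for $k\notin A$. Using independent uniform variables, let $X_{t,k}=\mathbb I\{U_{t,k}\le\mu_k\}$ and $Z_{t,k}=\mathbb I\{U_{t,k}\le z_k\}$. For an action sequence $\mathbf a$ of player $p$, let $V(\mathbf a\mid x)$ be its probability on table $x$. This depends only on the entries along $\mathbf a$.

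Let $D(\mathbf a)$ count the entries along $\mathbf a$ at which $X$ and $Z$ differ. Let $L(\mathbf a)$ be the log-likelihood ratio, of $z$ against $\mu'$, of the entries of $Z$ along $\mathbf a$. Group privacy gives $V(\mathbf a\mid X)\le e^{\epsilon D(\mathbf a)}V(\mathbf a\mid Z)$.

Run the player on $X$. Its successive pulls of $k\in A$ add i.i.d. increments to $\epsilon D+L$, with mean $\epsilon(z_k-\mu_k)+\mathrm{kl}(z_k,\mu_k')\ge0$. Other pulls add nothing. Fix $w'\in(w,1)$. By the strong law of large numbers, applied to the maxima of the partial sums, the probability that $\mathcal E$ holds and $\epsilon D+L>w'\ell$ tends to zero. Hence

$$\begin{aligned}\mathbb P_\mu(\mathcal E)&\le o(1)+\sum_{\mathbf a\in\mathcal E}\mathbb E\big[V(\mathbf a\mid X)\,\mathbb I\{\epsilon D(\mathbf a)+L(\mathbf a)\le w'\ell\}\big]\\&\le o(1)+T^{w'}\sum_{\mathbf a\in\mathcal E}\mathbb E\big[V(\mathbf a\mid Z)e^{-L(\mathbf a)}\big]=o(1)+T^{w'}\mathbb P_{\mu'}(\mathcal E).\end{aligned}$$

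This proves (5).

With high probability at least half of the rounds are optimal. Then some optimal joint action is used at least $T/(2\,M!)$ times. Let $p(h)$ be the player that it places on $s_h$.

Fix $\beta<1$ and $h\le N-M$; for larger $h$ we have $c_h=0$. For $k\notin S$ put $u_k=T_{p(h),k}\,d_\epsilon(\mu_k,\theta_h)/\ell$. The compact set $\{y\ge0:\sum_{k\in A}y_kd_\epsilon(\mu_k,\theta_h)\le\beta\}$ is covered by finitely many boxes to which (5) applies. Take a union bound over these boxes, the players and the sets $A$. With high probability, any $h$ of the $u_k$ sum to at least $\beta$.

Put $E(s)=\{k\notin S:u_k\le s\}$. On this event, (3) gives

$$\frac1\ell\sum_{k\notin S}\Delta_kT_{p(h),k}=\int_0^\infty\sum_{k\notin S\cup E(s)}\frac{\Delta_k}{d_\epsilon(\mu_k,\theta_h)}\,ds\ \ge\ c_h\int_0^\infty(h-|E(s)|)^+\,ds\ \ge\ \beta c_h,$$

because the last integral is the sum of the $h$ smallest $u_k$. The players $p(h)$ are distinct. Sum over $h$, take expectations, and let $\beta\uparrow1$. ■

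### A.2 Proof of Lemma 5

The noise $W$ satisfies $\mathbb P(W\le-s)\le e^{-\lambda s}$ for every real $s$ and every finite $\lambda\in[0,\epsilon]$. Conditioning on the observations and using $\mu_k\ge v$, we get

$$\mathbb P(\tilde\mu\le u)\le e^{n\lambda u}(1-v+ve^{-\lambda})^n=\exp\big(-n[\lambda(z_\lambda-u)+\mathrm{kl}(z_\lambda,v)]\big),$$

where $z_\lambda=ve^{-\lambda}/(1-v+ve^{-\lambda})$. Take the largest $\lambda\le\epsilon$ with $z_\lambda\ge u$. Then $\lambda=\epsilon$ or $z_\lambda=u$. In either case the bracket is at least $d_\epsilon(u,v)$. ■

### A.3 Proof of Theorems 6 and 7

By Hoeffding's inequality and the Laplace tail, a noisy mean of $n$ observations errs by more than $s$ with probability at most

$$2e^{-ns^2/2}+e^{-\epsilon ns/2}.\tag{6}$$

*Steps 1–3 of Algorithm 1.* Step 1 costs $O(\sqrt\ell)$. By (6), $\|m-\mu\|_\infty\le\eta/2$ except with probability $e^{-\Omega(\ell^{1/4})}$. For large $T$, this implies that $m$ is regular, that $q_h=s_h$ for all $h$, and that each non-zero $n_{h,k}$ is $\Omega(\ell)$. By (6) again, all players then accept except with probability $e^{-\Omega(\ell^{3/4})}$. These steps last $O(\ell^2)$ rounds, so the exceptional events contribute $o(1)$ to the regret.

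Outside these events, steps 2 and 3 have no collisions. The only loss is $\Delta_k$ for each audit pull of an arm $k\notin S$, during which $q_1$ is vacant. By continuity of $d_\epsilon$ and $c_h$,
$$\sum_{k\notin S}n_{h,k}\Delta_k=(c_h(\mu)+o(1))\,\ell.$$

*Step 4.* Let $\mathcal G$ be the event that every noisy mean of $B$ observations errs by at most $\eta$. By (6), $\mathbb P(\mathcal G^c)=o(1/T)$. On $\mathcal G$, and for large $T$, every player who does not accept finds $\hat S_h=S$.

Suppose that $\mathcal G$ holds and that player $h$ accepts although $q_h\notin S$. Then $|\mu_k-m_k|\le2\eta$ for $k\in Q$, so regularity gives $\mu_{q_1}<\dots<\mu_{q_M}$. None of $q_1,\dots,q_h$ is then in $S$, and so $|S\setminus Q|\ge h$. Every arm of $S$ has mean above $\mu_{q_h}\ge m_{q_h}-2\eta$. Therefore the set
$$A=\{k\notin Q\cup E_h:\ \mu_k\ge m_{q_h}-2\eta\}$$
has at least $h-|E_h|$ elements.

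Acceptance requires the noisy mean of each $k\in A$ to be at most $m_k+\eta$. Given $m$, the set $A$ is fixed and these noisy means are independent. By Lemma 5, the requirement holds with probability at most $\exp(-|A|\ell/(h-|E_h|))\le1/T$.

Thus, except with probability $O(1/T)$, the players with $q_h\in S$ keep their arms, and all the others know $S$ and fill $S\setminus Q$ bijectively. Step 4 costs $O(1)$. Together with Theorem 3, this proves Theorem 6.

*Algorithm 2.* Outside exceptional events of the same size, every player has $q_h=s_h$ for all $h$ and accepts. The schedules then agree, and each player's audit costs $(c_1+o(1))\ell$. Apply the argument for step 4 with $h=1$ to each player. Except with probability $O(1/T)$, an accepting player has $q_1\in S$ and $\mu_{q_1}<\dots<\mu_{q_M}$, and hence $Q=S$. All players then rotate over $S$ without collisions. ■

### A.4 Proof of Lemma 9

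**Lemma 14** *Give $\{0,1\}^n$ a product measure whose coordinate means lie in $[\kappa,1-\kappa]$. Let $\partial A$ be the set of points outside $A$ at Hamming distance one from $A$. Then*
$$\mathbb P(A)(1-\mathbb P(A))\le\frac{\sqrt n}{2\kappa}\,\mathbb P(\partial A).$$

**Proof** Let $f=\mathbb I_A$, let $\sigma_i^2$ be the variance of coordinate $i$, and let $\partial_if(x)=f(x^{i\to1})-f(x^{i\to0})$. Draw $X$ from the measure. Form $Y$ by independently keeping each coordinate with probability $r$ and redrawing it otherwise. Differentiating $\mathbb E[f(X)f(Y)]$ in $r$ gives

$$\operatorname{Var}f=\int_0^1\sum_i\sigma_i^2\,\mathbb E[\partial_if(X)\,\partial_if(Y)]\,dr.$$

Given $X$, the coordinates of $Y$ are independent, with variances $\nu_i\ge(1-r)\sigma_i^2$. The coefficient of $f(Y)$ on the $i$-th standardised coordinate is $\sqrt{\nu_i}\,\mathbb E[\partial_if(Y)\mid X]$. Put $G_i=\sigma_i|\mathbb E[\partial_if(Y)\mid X]|$. Bessel's inequality gives $(1-r)\sum_iG_i^2\le1/4$, and so $\sum_iG_i\le\sqrt n/(2\sqrt{1-r})$.

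Neither $G_i$ nor $\partial_if(X)$ depends on $X_i$. If $\partial_if(X)\ne0$, then one of the two values of $X_i$ puts $X$ in $\partial A$. Hence $\mathbb E[|\partial_if(X)|G_i]\le\kappa^{-1}\mathbb E[\mathbb I_{\partial A}(X)G_i]$. Since $\sigma_i\le1/2$, the integrand is at most $\sqrt n\,\mathbb P(\partial A)/(4\kappa\sqrt{1-r})$. Integrating over $r$ proves the lemma. ■

To prove Lemma 9, fix $\zeta$. Put $\pi_b=\mathbb P_\mu(F_\zeta=b\mid\zeta)$ and $u=\mathbb P_\mu(F_\zeta=\bot\mid\zeta)$. Let $\phi_\zeta(\mu)$ be the first joint action $b$ that maximises $\pi_b$, and call the maximum $\pi^*$. By Lemma 8(i), $\partial\{F_\zeta=b\}\subseteq\{F_\zeta=\bot\}$. There are $N^M$ joint actions, so Lemma 14 gives

$$(1-u)(1-\pi^*)\le\sum_b\pi_b(1-\pi_b)\le O(\sqrt T)\,u.$$

Thus $1-\pi^*\le O(\sqrt T)\,u$. By Lemma 8(ii), $\mathbb Eu=O(\ell/T)$, and therefore $\mathbb P_\mu(a\ne\phi_\zeta(\mu))=O(\ell/\sqrt T)$. ■

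### A.5 Proof of Lemma 10

Put $n=\lfloor\beta\ell/\mathrm{kl}(\mu_k,\mu_k')\rfloor$. Independently draw $\zeta$, the coins $\omega$ of player $p$, a table $X^0$ from $\mu'$, and $Y_1,\dots,Y_n$ from $\mathrm{Bernoulli}(\mu_k)$.

For $i\le n$, run player $p$ on $X^0$, but overwrite the entry at its $j$-th pull of $k$ by $Y_j$, for each $j\le i$, before it is observed. Call the resulting table $X^i$. The runs that define $X^{i-1}$ and $X^i$ agree until the $i$-th pull of $k$. So these two tables differ in at most one entry.

Let $\Lambda_j$ be the likelihood ratio of $Y_1,\dots,Y_j$, of $\mu_k$ against $\mu_k'$. Whether an entry is overwritten is determined by the coins and the earlier rows. Therefore the density of $(\zeta,\omega,X^i)$ with respect to the law of $(\zeta,\omega,X^0)$, at the realised point, equals $\Lambda_j$ for some $j\le n$. Fix $\beta'\in(\beta,1)$. By the strong law, the event $\mathcal G=\{\max_{j\le n}\Lambda_j\le T^{\beta'}\}$ has high probability.

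Call $(\zeta,\omega,x)$ *bad* if $F_\zeta(x)=\bot$, or if the action of player $p$ at time $\tau$ differs from $F_\zeta(x)_p$. Lemma 8(ii), applied to $\mu'$, gives

$$\mathbb P\big(\mathcal G\text{ holds and some }(\zeta,\omega,X^i)\text{ is bad}\big)\le(n+1)\,T^{\beta'}\,O(\ell/T)\to0.$$

If no triple is bad, then $F_\zeta(X^n)=F_\zeta(X^0)$ by Lemma 8(i). By Lemmas 8(ii) and 9, $F_\zeta(X^0)=\phi_\zeta(\mu')$ with high probability. So on $X^n$, with high probability, player $p$ plays $\phi_\zeta(\mu')_p$ at time $\tau$.

The player's run on $X^n$ has the same law as its run under $\mu$, up to and including the decision to pull $k$ for the $(n+1)$-th time. Hence
$$\mathbb P_\mu\big(T_{p,k}\le n,\ a_p\ne\phi_\zeta(\mu')_p\big)\to0.$$
Under $\mu$ we also have $a_p=\phi_\zeta(\mu)_p$ with high probability, and the lemma follows. ■

### A.6 Proof of Lemma 11

It suffices to change one outside arm $k$ at a time. Let $\mu^s\in\Theta$ be the instance in which this arm has mean $s\in(0,\theta_1)$. The function
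$$D(s,s')=\limsup_T\mathbb P\big(\phi_\zeta(\mu^s)\ne\phi_\zeta(\mu^{s'})\big)$$
is a pseudometric.

The policy is logarithmic, so $\mathbb E_{\mu^s}T_{p,k}=O(\ell)$. Lemma 10 with $\beta=1/2$ and Markov's inequality give $D(s,s')\le K_s\,\mathrm{kl}(s,s')$, where $K_s$ does not depend on $s'$. This is $O((s-s')^2)$ as $s'\to s$. By the triangle inequality, $s\mapsto D(s_0,s)$ has derivative zero everywhere. It vanishes at $s_0$, and so it vanishes identically. ■

### A.7 Proof of Theorem 12

Use the instances $\mu^{S,k}$ of Section 4, with $g$ small and fixed. Let $\mu^S$ have mean $v_j$ on each $j\in S$ and mean $\frac12-\sqrt g$ elsewhere. Put $\psi_\zeta(S)=\phi_\zeta(\mu^S)$.

An *assignment rule* gives, for every $M$-set $S$, a bijection from the players onto $S$. The action $a$ is optimal with high probability. So by Lemma 9, $\psi_\zeta$ is an assignment rule with high probability. The *switching cost* between two sets is the number of players whose arms differ.

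Call $(S,k)$ a *promotion* if $k\notin S$ and $k>\min S$, and put $S^k=(S\cup\{k\})\setminus\{\min S\}$. Raising arm $k$ of $\mu^{S,k}$ to $v_k$ gives an instance $\mu'\in\Theta$ with best set $S^k$. By Lemma 11, with high probability $\phi_\zeta(\mu^{S,k})=\psi_\zeta(S)$ and $\phi_\zeta(\mu')=\psi_\zeta(S^k)$.

Fix $\beta<1$ and put $n=\beta\ell/\mathrm{kl}(\frac12,v_k)$. Lemma 10 gives

$$\mathbb P_{\mu^{S,k}}\big(T_{p,k}\le n,\ \psi_\zeta(S)_p\ne\psi_\zeta(S^k)_p\big)\to0.\tag{7}$$

Let $W_T(S,k)=\sum_p\mathbb P_{\mu^{S,k}}(T_{p,k}>n)$, so that $R_T(\mu^{S,k})\ge n\Delta_kW_T(S,k)$. Suppose that for every small $g$ and every $\beta<1$, some promotion has $\limsup_TW_T\ge w$. Then (4) gives $\rho\ge w$, on letting $g\to0$ and $\beta\to1$.

*Part (a).* Given an assignment rule, colour each $S$ by the permutation that lists its players in increasing order of their arms. Since $N\ge N_0(M)$, there is a monochromatic set $u_0<\dots<u_M$. Take $S=\{u_0,\dots,u_{M-1}\}$ and $k=u_M$. The player on $u_i$ in $S$ is on $u_{i+1}$ in $S^k$, so this promotion moves every player.

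There are finitely many promotions. Hence, along a subsequence of horizons, one fixed promotion moves every player with probability bounded away from zero. With independent coins, $\psi_\zeta$ depends only on $\tau$, which is independent of $T_{p,k}$. By (7), $\mathbb P(T_{p,k}\le n)\to0$ along the subsequence, for every $p$. Thus $\limsup_TW_T=M$.

*Part (b).* Call two $M$-sets *adjacent* if they differ by one exchange. By Lemma 15 below, every assignment rule has average switching cost at least $s_0=\Omega(\ln M/\ln\ln M)$ over adjacent pairs.

For an adjacent pair with union $U$, compare each of the two sets with $U\setminus\{\min U\}$. Each comparison is either trivial or a promotion. By the triangle inequality, the average switching cost over promotions is at least $s_0/2$. Hence, along a subsequence of horizons, one fixed promotion has expected switching cost at least $s_0/2-o(1)$ under $\psi_\zeta$. Summing (7) over $p$ gives $\limsup_TW_T\ge s_0/2$. ■

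### A.8 The average switching cost

**Lemma 15 (cf. Kuszmaul, 2023)** *Let $M\ge3$ and $N\ge2M$. For every assignment rule $\psi$, the expected switching cost $s$ of a uniform adjacent pair is $\Omega(\ln M/\ln\ln M)$, with a universal constant.*

**Proof** Note that $s\ge1$. Put $\alpha=1/(32s)$ and $K=\lceil260s^2\rceil$. The distance between two sets is $|S\setminus S'|$. View $\psi(S)$ as a matching between players and arms.

The *lifetime* of an edge of $\psi(S)$ is the least $j\le M/2$ such that the edge is absent from $\psi(S')$ with probability above $\alpha$, for a uniform $S'$ at distance $j$. It is infinite if there is no such $j$. Along a uniform geodesic of length $d\le M/2$, at most $ds$ edges are lost in expectation. So for uniform $S$, the expected number of edges with lifetime at most $d$ is at most $ds/\alpha$.

For an ordered pair $(S,S')$, call the edges of $\psi(S)$ *old* and those of $\psi(S')$ *new*. From each arm of $S'\setminus S$ there starts a path that alternates new and old edges and ends in $S\setminus S'$. These paths are disjoint. For a uniform adjacent pair there is a single path, with at most $s$ edges of each kind in expectation.

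Let $n=Kd\le M/2$. We claim that, with probability at least $1/2$, this single path contains an edge with lifetime in $(d,n)$. Let $e$ be its first edge with lifetime below $n$. If the path has no edge with lifetime in $(d,n)$, then one of three cases occurs:

1. The edge $e$ does not exist.
2. The edge $e$ is new and has lifetime at most $d$.
3. The edge $e$ is old and has lifetime at most $d$.

Take a uniform geodesic $S_0,\dots,S_n$, whose $i$-th step adds $k_i$ and removes $j_i$. Each step is a uniform adjacent pair. Call the $n$ paths of $(S_0,S_n)$ *long*.

For cases 1 and 2, use the last step. Given that step, $S_0$ is uniform at distance $n-1$ from $S_{n-1}$, conditioned to contain $j_n$ and omit $k_n$. This condition has probability at least $1/4$. So, except with probability $4\alpha s=1/8$, every old edge on the step's path with lifetime at least $n$ also lies in $\psi(S_0)$. When this holds, the long path from $k_n$ ends at $j_n$ in case 1, and contains $e$ in case 2.

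Given $(S_0,S_n)$, the arms $k_n$ and $j_n$ are independent and uniform among $n$ choices each. The long path from $k_n$ therefore ends at $j_n$ with probability $1/n$. Since the long paths are disjoint, it contains an edge of $\psi(S_n)$ with lifetime at most $d$ with probability at most $ds/(\alpha n)$.

For case 3, use the first step. In the same way, except with probability $1/8$, every new edge on its path with lifetime at least $n$ lies in $\psi(S_n)$. The long path from $k_1$ then contains $e$, which is an edge of $\psi(S_0)$ with lifetime at most $d$. This has probability at most $ds/(\alpha n)$.

The three cases thus have total probability at most $\frac14+\frac1n+\frac{64s^2}{K}\le\frac12$, which proves the claim.

Apply the claim with $d=1,K,K^2,\dots$. The intervals $(d,Kd)$ are disjoint, so
$$2s\ge\tfrac12\lfloor\log_K(M/2)\rfloor.$$
Either $s\ge\ln M$ or $\ln K=O(\ln\ln M)$. In both cases $s=\Omega(\ln M/\ln\ln M)$. ■
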